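# ONE PROJECTION IS ENOUGH: A SHORT PROOF OF ADAPTIVE POLICY SELECTION AT TIES

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the headline result of *Rank is not enough: adaptive policy selection at singular ties*. The setting is a finite MDP with finitely many candidate policies and independent samples from each transition row, with dimension and local radius fixed. A single rule attains the oracle minimax regret uniformly over any compact set of strictly positive centers at which the model is smooth and on which the set of optimal policies is locally constant. This includes the stable strata of the original theorem and removes its transversality assumption. The rule projects the empirical kernel onto the model once, then averages finitely many Gaussian rules. Its analysis needs no sample splitting and no likelihood theory. For the original example of two intersecting rank-one branches, we compute the cost of adaptation exactly.

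## 1 Introduction

A learner can compare tied policies without locating the tie. It only needs efficient estimates of their value differences, and these are available from one projection of the data.

The manuscript of Anonymous, cited below as RNE, studies root-$n$ policy selection near a transition kernel called the center. Its headline result has two halves. An unknown center costs nothing to first order on stable strata (RNE, Theorem 3.1), while an unknown branch has a positive cost at a rank intersection (RNE, Theorem 3.2). We prove both without using any lemma of RNE.

**Main result: adaptation from one projection.** Let $\bar P_n$ be the empirical kernel and $\widehat P_n$ its minimum chi-square projection onto the model. Under the assumptions in the abstract, a rule of the form

$$\boxed{\ \delta_n=\sum_j\psi_j(\bar P_n)\,f_j\big(\sqrt n\times\text{value differences at }\widehat P_n\big)\ }$$

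comes uniformly within any prescribed $\varepsilon$ of the oracle. The $f_j$ are finitely many continuous Gaussian rules, and the $\psi_j$ form a partition of unity. In the two-branch example, the optimal rule thresholds the data along the bisector of the branches.

**Two by-products.** The same tools give short proofs of the oracle minimax identity and of the $\sqrt{d/r}$ separation in RNE. The main result uses neither.

**Relation to prior work.** Feeding an efficient estimator to a Gaussian rule is the method of Hirano & Porter (2009). Joo (2025) develops it for several treatments, and Montiel Olea et al. (2026) for partially identified payoffs. The estimator is Neyman's (1949), and we analyze it by the classical projection argument (Chernoff, 1954; van der Vaart, 1998, Chapter 7). Our lower bound is Le Cam's Bayes-risk argument (Le Cam & Yang, 2000). From RNE we take the problem, the averaging of nuisance noise, the two-branch example with its four-point prior, and the idea of committing to a mode in Appendix D. Our contribution is the shorter route, the weaker hypotheses and the exact cost. We know of no earlier proof of the uniform theorem other than RNE's.

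## 2 Policy selection and the Gaussian benchmark

Fix finite state and action spaces, a finite horizon, known rewards and initial law, and a finite policy class $\Pi$. Each value $J^\pi(P)$ is a polynomial in the kernel $P$. Put $J^\star=\max_\pi J^\pi$, let $A(P)$ be the set of maximizers, and extend $J^\pi$ linearly to lotteries $q\in\Delta(\Pi)$.

The model $\Theta$ is a compact set of kernels. Each state–action row $x$ supplies $n_x$ independent transitions, with $n=\sum_xn_x$ and $n_x/n\to w_x>0$. A rule maps the sample to a lottery. The sample space is finite, so every rule is Borel. Further randomization can be averaged into the lottery.

For a strictly positive kernel $Q$, equip the space $\mathcal H$ of matrices with zero row sums with the Fisher inner product

$$\langle u,u'\rangle_Q=\sum_{x,y}w_x\frac{u(y\mid x)\,u'(y\mid x)}{Q(y\mid x)}.$$

For a fixed radius $R$, the local risk of $\delta$ is

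$$\mathcal R_n(\delta,Q)=\sup\Big\{\sqrt n\,\mathbb E_P\big[J^\star(P)-J^\delta(P)\big]:\ P\in\Theta,\ \sqrt n\,\|P-Q\|_Q\le R\Big\}.$$

### 2.1 The oracle value

For $A\subseteq\Pi$, define the centered values and the regret loss by

$$F_A(P)=\Big(J^\pi(P)-\frac1{|A|}\sum_{\pi'\in A}J^{\pi'}(P)\Big)_{\pi\in A},\qquad L(m,q)=\max_{\pi\in A}m_\pi-\sum_{\pi\in A}q_\pi m_\pi .$$

Let $T_Q$ be the contingent cone of $\Theta$ at $Q$, and let $\xi$ be standard Gaussian in $(\mathcal H,\langle\cdot,\cdot\rangle_Q)$. With $A=A(Q)$, the oracle value is

$$V(Q)=\inf_{g:\mathcal H\to\Delta(A)}\ \sup_{h\in T_Q,\ \|h\|_Q\le R}\mathbb E\,L\big(dF_A(Q)h,\ g(h+\xi)\big),\tag{1}$$

where $g$ ranges over Borel maps.

Replacing $\mathcal H$ by a subspace containing $T_Q$ leaves (1) unchanged. Indeed, the discarded component is independent noise whose law does not involve $h$, and it can be averaged out because $L$ is affine in $q$. Taking the equivariant subspace shows that $V(Q)$ is the value $\mathfrak R_R(\mathcal K_0,\mathfrak G_{0,\mathfrak T})$ of RNE.

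### 2.2 Regular classes

**Definition 2.1.** A compact set $\mathcal P\subseteq\Theta$ of strictly positive kernels is *regular* if

- (a) near each point of $\mathcal P$, the set $\Theta$ is an embedded $C^1$ manifold without boundary;
- (b) $Q\mapsto A(Q)$ is locally constant on $\mathcal P$.

The model of RNE is defined in affine coordinates $(Z,(B_\rho)_\rho)$ on the normalized equivariant matrices. It consists of the nonnegative matrices with at most $s$ nonzero blocks $B_\rho$ and with $\operatorname{rank}B_\rho\le r_\rho$. The coordinate $Z$ is otherwise free.

**Lemma 2.2 (Stable strata lie in a regular class).** *In that model, fix $p_\star,\kappa_\star,\Delta_\star>0$. The kernels $Q\in\Theta$ with the following properties form a regular class:*

- *all entries are at least $p_\star$;*
- *exactly $s$ blocks are nonzero, and each of these has $\sigma_{r_\rho}(B_\rho)\ge\kappa_\star$;*
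- *every gap $J^\star(Q)-J^\pi(Q)$ lies in $\{0\}\cup[\Delta_\star,\infty)$.*

*Proof.* For each of the finitely many supports the conditions are closed, so the class is compact. Near one of its points, the $s$ nonzero blocks keep rank at least $r_\rho$. Within $\Theta$, they therefore have rank exactly $r_\rho$ and the other blocks vanish. Nonnegativity is locally automatic. Thus $\Theta$ is locally a product of a linear space and manifolds of fixed-rank matrices, which gives (a). The gaps are continuous and omit $(0,\Delta_\star)$, which gives (b). ∎

RNE defines $\mathcal P_{\rm stab}$ by these conditions and further ones, so $\mathcal P_{\rm stab}$ is a subset of this class.

## 3 Uniform adaptation and its exact cost at an intersection

**Theorem 3.1 (Uniform attainment).** *Let $\mathcal P$ be regular and $0\le R<\infty$. There are rules $\widehat\delta_n$, depending only on the task, the design, $\Theta$, $\mathcal P$ and $R$, such that*

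$$\boxed{\ \sup_{Q\in\mathcal P}\big|\mathcal R_n(\widehat\delta_n,Q)-V(Q)\big|\longrightarrow0.\ }$$

By Lemma 2.2, this contains Theorem 3.1 of RNE.

**How the proof works.** Appendix A gives the full argument, which rests on three observations.

1. A near-optimal Gaussian rule can be taken to be a continuous function of the estimated value differences. It then remains near-optimal at nearby centers.
2. Mixtures of near-optimal rules are near-optimal. A partition of unity therefore replaces the recovery of the stratum and of the tied policies.
3. The limiting risk of the resulting rule is the risk of a rule in game (1). It is at least $V(Q)$ by definition, so no separate lower bound is needed.

**Two intersecting branches.** Consider the one-step MDP with states $(i,\sigma)\in\{1,2\}\times\{\pm1\}$, actions $a\in\{\pm1\}$, and uniform initial law and design. For a small $2\times2$ matrix $M$, put

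$$P_M(j,\tau\mid i,\sigma,a)=\tfrac14+\tfrac12\,a\sigma\tau M_{ij}.$$

This kernel is strictly positive and equivariant under flipping the sign of the state. Its sign block has the rank of $M$. The only reward is $\tau\mathbf 1\{j=1\}$, paid at the terminal state $(j,\tau)$. The candidate $\pi^\pm$ plays $+1$ at $(1,\pm1)$ and $-1$ elsewhere.

Fix $\vartheta\in(0,\pi/2)$ and $v=(\cos\vartheta,\sin\vartheta)^\top$. Let $\eta_n\ge0$ satisfy $\sqrt n\,\eta_n\to0$. The two branches are

$$M_{1,n,t}=\big(\eta_ne_2+tn^{-1/2}e_1\big)v^\top,\qquad M_{2,n,t}=M_{1,n,t}^\top,\qquad |t|\le R.$$

For $\eta_n=0$ they meet at rank zero. For $\eta_n>0$ their centers have rank one, with a collapsing margin. Let $\mathcal R_n^{{\rm or},k}$ be the minimax $\sqrt n$-scaled regret over branch $k$, and $\mathcal R_n^{\rm ad}$ the same quantity over the union.

**Theorem 3.2 (Exact cost of a hidden branch).** *Let $R>0$ and $\gamma=\sqrt{(1+\cos^2\vartheta)/2}<1$. In this example,*

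$$\boxed{\ \mathcal R_n^{{\rm or},k}\to\cos\vartheta\max_{0\le t\le R}t\,\Phi(-t),\qquad \mathcal R_n^{\rm ad}\to\cos\vartheta\max_{0\le t\le R}t\,\Phi(-\gamma t).\ }$$

*If $t_R$ attains the first maximum, the difference of the limits is at least*

$$t_R\cos\vartheta\,\{\Phi(-\gamma t_R)-\Phi(-t_R)\}>0.\tag{2}$$

Appendix B proves this and shows that the mixture testing error $e_{\rm mix}(t)$ of RNE equals $\Phi(-\gamma t)$. Hence (2) is exactly its constant $\Delta_{\vartheta,R}$. Theorem 3.2 of RNE follows, including the case of collapsing centers.

## 4 The oracle identity and rank diffusion

**Proposition 4.1 (Optimality of the benchmark).** *Let $R>0$.*

1. *On a regular class, all rules $\delta_n$ satisfy $\liminf_n\inf_{Q\in\mathcal P}\{\mathcal R_n(\delta_n,Q)-V(Q)\}\ge0$.*
2. *If $\Theta$ is semialgebraic and $Q\in\Theta$ is strictly positive, possibly singular, then $\inf_\delta\mathcal R_n(\delta,Q)\to V(Q)$.*

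The model of RNE is semialgebraic, so part 2 gives the minimax identity in its Theorem 2.4.

**Proposition 4.2 (Separation over all policies).** *Fix $d\ge r\ge1$ and $R>0$, and let $c_R=\max_{0\le t\le R}2t\Phi(-t)$. There are two tasks with symmetry-breaking rewards that share a strictly positive $C_2$-equivariant model, a center and a design, and have these properties.*

- *At the center, each deterministic Markov policy has the same value in both tasks. Exactly two are optimal, and the rest have a common positive gap.*
- *The centered whitened gradients are $\beta r^{-1/2}\operatorname{diag}(I_r,0)$ and $\beta d^{-1/2}I_d$, with the same $\beta>0$.*
- *The ratio of the limiting minimax risks over all deterministic Markov policies lies between $(c_R/R)\sqrt{d/r}$ and $(R/c_R)\sqrt{d/r}$.*

This is Theorem 5.2 of RNE. The proofs are in Appendices C and D.

## 5 Comparison, scope, and conclusion

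**Comparison of proofs.** The table lists the steps in RNE's proof of uniform attainment and their replacements.

| RNE | Here |
|---|---|
| Pilot sample, three threshold tests, exponential bounds | Partition of unity and Chebyshev's inequality |
| Tie manifold, transversality, tubular neighborhoods | Not needed |
| Two constrained likelihood maximizers and uniform expansions | One nearest-point projection |
| Frame alignment, game-stability theorem, nets of Lipschitz rules | Continuity and a finite subcover |
| Finite-experiment lower transfer | The definition of $V(Q)$ |

**Closest earlier argument.** Joo (2025) justifies a plug-in rule through uniqueness of the Gaussian minimax rule and its continuity in a positive definite covariance matrix. Averaging approximate solutions avoids the need for uniqueness. It also permits singular covariances, which arise at redundant ties.

**Scope.** As in RNE, the dimension and radius are fixed, the centers are strictly positive, and rows are sampled independently. Theorem 3.1 is an existence statement, with no rate or efficient algorithm. Theorem 3.2 concerns one family of intersections.

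**Conclusion.** At smooth centers, adaptation follows from the central limit theorem and compactness. At the two-branch intersection, hiding the branch multiplies the usable signal by $\gamma$.

## References

Anonymous. Rank is not enough: Adaptive policy selection at singular ties. Manuscript under review, ICLR 2027. (RNE.)

H. Chernoff. On the distribution of the likelihood ratio. *Annals of Mathematical Statistics*, 25:573–578, 1954.

M. Drton. Likelihood ratio tests and singularities. *Annals of Statistics*, 37:979–1012, 2009.

K. Hirano and J. R. Porter. Asymptotics for statistical treatment rules. *Econometrica*, 77:1683–1701, 2009.

J. Joo. Selecting the best arm in one-shot multi-arm RCTs: The asymptotic minimax-regret decision framework for the best-population selection problem. arXiv:2509.03796, 2025.

L. Le Cam and G. L. Yang. *Asymptotics in Statistics: Some Basic Concepts*. Springer, 2nd edition, 2000.

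J. L. Montiel Olea, C. Qiu, and J. Stoye. Local asymptotics for treatment choice with partial identification. arXiv:2608.09027, 2026.

J. Neyman. Contribution to the theory of the $\chi^2$ test. *Proceedings of the Berkeley Symposium on Mathematical Statistics and Probability*, 239–273, 1949.

A. W. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

## A Uniform attainment

Sequences may be indexed by any infinite set of sample sizes. We use the multinomial central limit theorem in the following form. If $Q_n\to Q$, where $Q$ is strictly positive, and $\sqrt n(P_n-Q_n)\to h$, then under $P_n$

$$\sqrt n(\bar P_n-Q_n)\Rightarrow h+\xi.\tag{3}$$

Indeed, the observations are bounded and independent, and for $u\in\mathcal H$ the variance of $\langle u,\sqrt n\bar P_n\rangle_Q$ tends to $\|u\|_Q^2$.

### A.1 Continuous Gaussian rules

Let $D:\mathbb R^p\to\mathbb R^A$ be linear and $\zeta\sim N(0,I_p)$. For Borel $g:\mathbb R^p\to\Delta(A)$ and continuous $f:\mathbb R^A\to\Delta(A)$, put

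$$\operatorname{val}(D)=\inf_g\sup_{|\theta|\le R}\mathbb E\,L(D\theta,g(\theta+\zeta)),\qquad \operatorname{risk}(f,D)=\sup_{|\theta|\le R}\mathbb E\,L(D\theta,f(D\theta+D\zeta)).$$

**Lemma A.1.** *Both quantities are continuous in $D$, and $\operatorname{val}(D)=\inf_f\operatorname{risk}(f,D)$.*

*Proof.* The loss is $2$-Lipschitz in its first argument, so $\operatorname{val}$ is Lipschitz. The second expectation is jointly continuous in $(\theta,D)$ by dominated convergence, so its maximum over the ball is continuous. Taking $g=f\circ D$ gives $\operatorname{val}(D)\le\operatorname{risk}(f,D)$.

Conversely, fix $g$. Let $D^+$ be the pseudoinverse, so that $D^+D$ is the orthogonal projection onto $(\ker D)^\perp$. Define

$$f_0(m)=\mathbb E\,g\big(D^+m+(I-D^+D)\zeta\big).$$

The risk of $f_0\circ D$ at $\theta$ equals the risk of $g$ at $D^+D\theta$, which also lies in the ball. So $f_0\circ D$ has worst-case risk no larger than $g$.

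Approximate $f_0$ by a continuous $f$ in $L^2$ of the law of $D\zeta$. Projecting the values of $f$ onto the simplex only reduces the error. The density of $\theta+\zeta$ relative to $\zeta$ has $L^2$ norm $e^{|\theta|^2/2}$. By Cauchy–Schwarz, replacing $f_0$ by $f$ changes every risk by at most $R\|D\|e^{R^2/2}\|f-f_0\|_{L^2}$, which can be made arbitrarily small. ∎

For $Q\in\mathcal P$, choose an isometry $U_Q:\mathbb R^p\to(T_Q,\|\cdot\|_Q)$, where $p=\dim T_Q$, and put $D_Q=dF_{A(Q)}(Q)\,U_Q$. The remark after (1) gives $V(Q)=\operatorname{val}(D_Q)$.

Neither this value nor $\operatorname{risk}(f,D_Q)$ depends on the choice of $U_Q$. Locally, Gram–Schmidt applied to a chart gives a continuous choice. Hence $V$ is continuous on $\mathcal P$, and $\operatorname{risk}(f,D_Q)$ is continuous on each part of $\mathcal P$ where $A(Q)$ is constant.

### A.2 The projection

For each possible value of $\bar P_n$, fix a minimizer

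$$\widehat P_n\in\arg\min_{P\in\Theta}\|\bar P_n-P\|_n,\qquad \|u\|_n^2=\sum_{x,y}\frac{w_x\,u(y\mid x)^2}{\bar P_n(y\mid x)+1/n}.$$

**Lemma A.2.** *Let $Q_n\in\Theta$ converge to $Q\in\mathcal P$.*

1. *For $P_n\in\Theta$, every limit point of $\sqrt n(P_n-Q_n)$ lies in $T_Q$. Every element of $T_Q$ is the limit of such a sequence.*
2. *If $P_n\in\Theta$ and $\sqrt n(P_n-Q_n)\to U_Q\theta$, then $\sqrt n(\widehat P_n-Q_n)\Rightarrow U_Q(\theta+\zeta)$ under $P_n$.*

*Proof.* Near $Q$, the set $\Theta$ is the graph over $T_Q$ of a $C^1$ map whose derivative vanishes at $0$. Two points of the graph with coordinates $t,t'\to0$ therefore differ by $t'-t+o(|t'-t|)$. This gives the first assertion of part 1. For the second, add $h/\sqrt n$ to the coordinate of $Q_n$.

For part 2, first consider deterministic data with $z_n=\sqrt n(\bar P_n-Q_n)\to z$. Then $\|\cdot\|_n\to\|\cdot\|_Q$. Put $\widehat h_n=\sqrt n(\widehat P_n-Q_n)$. Comparison with the competitor $Q_n$ gives $\|z_n-\widehat h_n\|_n\le\|z_n\|_n$, so $\widehat h_n$ is bounded.

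Any limit point $\widehat h$ lies in $T_Q$. Comparison with the sequences from part 1 gives $\|z-\widehat h\|_Q\le\|z-h\|_Q$ for all $h\in T_Q$. Thus $\widehat h_n$ converges to the orthogonal projection of $z$ onto $T_Q$.

By Skorokhod's representation, the convergence in (3) may be taken to be almost sure. The projection of $U_Q\theta+\xi$ has the law of $U_Q(\theta+\zeta)$, which proves part 2. ∎

### A.3 Proof of Theorem 3.1

**Step 1: the rule.** Fix $\varepsilon>0$. By Section A.1, each point of $\mathcal P$ has an open neighborhood $O$ in the space of kernels, a set $A\subseteq\Pi$ and a continuous rule $f$ such that

$$A(Q)=A,\qquad \operatorname{risk}(f,D_Q)\le V(Q)+\varepsilon\qquad\text{for all }Q\in O\cap\mathcal P.\tag{4}$$

Choose finitely many such triples $(O_j,A_j,f_j)$, $j\ge1$, covering $\mathcal P$, and let $O_0$ be the complement of $\mathcal P$. Take a continuous partition of unity with $\operatorname{supp}\psi_j\subseteq O_j$. With any fixed lottery $q_0$, set

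$$\delta_n=\psi_0(\bar P_n)\,q_0+\sum_{j\ge1}\psi_j(\bar P_n)\,f_j\big(\sqrt n\,F_{A_j}(\widehat P_n)\big).$$

**Step 2: its risk along a sequence of centers.** Let $Q_n\to Q$ in $\mathcal P$, and write $A=A(Q)$, $F=F_A$ and $D=D_Q$. Put

$$I=\{j:Q\in O_j\},\qquad f=\sum_{j\in I}\psi_j(Q)f_j.$$

Here $0\notin I$, and $A_j=A$ for $j\in I$. Since risk is convex in $f$, Lemma A.1 and (4) give

$$V(Q)\le\operatorname{risk}(f,D)\le V(Q)+\varepsilon.\tag{5}$$

Take $P_n\in\Theta$ with $\sqrt n(P_n-Q_n)\to U_Q\theta$. For large $n$ we have $A(Q_n)=A$, so $F(Q_n)=0$. Since $F$ is polynomial, Lemma A.2 gives

$$\sqrt n\,F(P_n)\to D\theta,\qquad \sqrt n\,F(\widehat P_n)\Rightarrow D\theta+D\zeta.$$

Also $\bar P_n\to Q$ in probability, so $\delta_n\Rightarrow f(D\theta+D\zeta)$.

The functions $\psi_j$ with $j\notin I$ vanish on a fixed neighborhood of $Q$. By Chebyshev's inequality, $\bar P_n$ falls outside it with probability $O(1/n)$. Regret is bounded, so this event contributes $O(n^{-1/2})$ to the scaled risk.

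Off that event, $\delta_n$ is supported on $A$. Moreover $A(P_n)\subseteq A$ for large $n$, by continuity of the values. The scaled regret is then exactly $L(\sqrt nF(P_n),\delta_n)$, which is bounded. Therefore

$$\sqrt n\,\mathbb E_{P_n}\big[J^\star(P_n)-J^{\delta_n}(P_n)\big]\to\mathbb E\,L\big(D\theta,f(D\theta+D\zeta)\big).\tag{6}$$

Now take the supremum over alternatives, using Lemma A.2(1). Any subsequence of near-maximizers in $\mathcal R_n(\delta_n,Q_n)$ has a further subsequence to which (6) applies with $|\theta|\le R$. Conversely, every $|\theta|<R$ arises from kernels that eventually satisfy the radius constraint. (For $R=0$, take $P_n=Q_n$.) The right side of (6) is continuous in $\theta$, so

$$\mathcal R_n(\delta_n,Q_n)\to\operatorname{risk}(f,D).\tag{7}$$

**Step 3: uniformity.** Put $d_n(\delta)=\sup_{Q\in\mathcal P}|\mathcal R_n(\delta,Q)-V(Q)|$. Every sequence of centers has a convergent subsequence, and $V$ is continuous. So (5) and (7) give $\limsup_nd_n(\delta_n)\le\varepsilon$.

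Since $\varepsilon$ was arbitrary, $\inf_\delta d_n(\delta)\to0$. Choose $\widehat\delta_n$ within $1/n$ of this infimum. The function $d_n$ involves no unknown quantity, so neither does $\widehat\delta_n$. ∎

## B The cost of a hidden branch

### B.1 A Bayes bound

**Lemma B.1.** *Let $Q_n\to Q$, with $Q$ strictly positive and $A(Q_n)=A(Q)=A$. Suppose $\sqrt n(P_{n,k}-Q_n)\to h_k$ for finitely many $k$, and put $\ell_k(\pi)=L(dF_A(Q)h_k,\pi)$. For any probability weights $\lambda_k$, the minimax scaled regret over the kernels $P_{n,k}$ has lower limit at least*

$$\mathbb E\min_{\pi\in A}\sum_k\lambda_k\,\ell_k(\pi)\exp\big(\langle h_k,\xi\rangle_Q-\tfrac12\|h_k\|_Q^2\big).\tag{8}$$

*Proof.* Let $\ell_{n,k}(\pi)$ be the scaled regret of $\pi$ at $P_{n,k}$. It tends to $\ell_k(\pi)$ for $\pi\in A$ and to infinity otherwise. Let $\Lambda_{n,k}$ be the sample likelihood ratio of $P_{n,k}$ to $Q_n$. For large $n$, every rule has $\lambda$-average risk at least

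$$\mathbb E_{Q_n}\min_{\pi\in A}\sum_k\lambda_k\,\ell_{n,k}(\pi)\Lambda_{n,k}.$$

Expand $\log\Lambda_{n,k}=\sum_{x,y}n_x\bar P_n(y\mid x)\log\big(P_{n,k}(y\mid x)/Q_n(y\mid x)\big)$ to second order. Since $P_{n,k}-Q_n$ has zero row sums, under $Q_n$ we obtain

$$\log\Lambda_{n,k}=\big\langle h_k,\sqrt n(\bar P_n-Q_n)\big\rangle_Q-\tfrac12\|h_k\|_Q^2+o_P(1).$$

By (3), the nonnegative minimum converges in law to the integrand of (8). Fatou's lemma finishes the proof. ∎

### B.2 Proof of Theorem 3.2

From $(i,\sigma,a)$ the expected reward is $a\sigma M_{i1}$. Direct summation gives

$$J^{\pi^+}(P_M)-J^{\pi^-}(P_M)=M_{11},\qquad \|P_M-P_0\|_{P_0}=\|M\|_{\rm F}.$$

Identify $M$ with $P_M-P_0$. Then $\sqrt nM_{k,n,t}\to tu_k$, where $u_1=e_1v^\top$ and $u_2=ve_1^\top$ are unit vectors with inner product $\cos^2\vartheta$. The scaled value difference is exactly $t\cos\vartheta$.

Let $b$ be the unit vector along $u_1+u_2$, so that $\langle b,u_k\rangle=\gamma$. We compute the limit for the union. The same computation with $u_1=u_2$ and $\gamma=1$ gives the limit for a single branch.

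**Upper bound.** Choose $\pi^+$ exactly when $\langle b,\bar P_n-P_0\rangle_{P_0}>0$. On either branch, along any sequence $t_n\to t$, the scaled statistic converges to $N(\gamma t,1)$ by (3). The risk therefore tends to $|t|\cos\vartheta\,\Phi(-\gamma|t|)$. Compactness of $[-R,R]$ gives the bound.

**Lower bound.** Fix $0<t\le R$. Apply Lemma B.1 with $Q_n=P_0$ and equal weights on the four directions $\pm tu_k$. The bound is $t\cos\vartheta\cdot e(t)$, where

$$e(t)=\tfrac12\,\mathbb E\min(\Lambda_+,\Lambda_-),\qquad \Lambda_\pm=\tfrac12\sum_{k=1}^2e^{\pm t\langle u_k,\xi\rangle-t^2/2}.$$

This $e(t)$ is the equal-prior error for testing the two Gaussian mixtures, which RNE calls $e_{\rm mix}(t)$. Now

$$\Lambda_+-\Lambda_-=e^{-t^2/2}\big\{\sinh(t\langle u_1,\xi\rangle)+\sinh(t\langle u_2,\xi\rangle)\big\}.$$

Since $\sinh$ is odd and increasing, this has the sign of $\langle b,\xi\rangle$. The Bayes test is thus the bisector test. Its error under each of the four means is $\Phi(-\gamma t)$, so $e(t)=\Phi(-\gamma t)$.

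Maximizing over $t$ matches the upper bound. Taking $t=t_R>0$ gives (2). ∎

## C The oracle identity

*Proof of Proposition 4.1.* We show that $\liminf_n\inf_\delta\mathcal R_n(\delta,Q_n)\ge V(Q)$ in two cases. For part 1, take $Q_n\to Q$ in $\mathcal P$; this suffices by compactness and continuity of $V$. For part 2, take $Q_n=Q$.

The conclusion of Lemma A.2(1) holds in both cases. In the second case it follows from the definition of $T_Q$ and from Drton (2009, Lemma 3.3): every tangent vector to a semialgebraic set is the right derivative at $0$ of a path in the set starting at the base point.

The risks in (1) are equicontinuous in $h$ over all rules. This is because the loss is bounded and Lipschitz on the ball, and Gaussian shifts are continuous in total variation. So, for $\varepsilon>0$, there are $h_1,\dots,h_m\in T_Q$ of norm less than $R$ on which every rule has maximum risk at least $V(Q)-\varepsilon$.

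The risk vectors form a convex subset of $\mathbb R^m$ that misses $(-\infty,V(Q)-\varepsilon)^m$. A separating hyperplane gives probability weights $\lambda$ whose Bayes risk is at least $V(Q)-\varepsilon$. That Bayes risk is (8). Realize the $h_k$ by model sequences and apply Lemma B.1 to obtain the lower bound.

For the upper bound in part 2, the $L^2$ approximation in the proof of Lemma A.1 gives a continuous rule $g$ in (1) with risk at most $V(Q)+\varepsilon$. Use $g(\sqrt n(\bar P_n-Q))$. Along any subsequence of alternatives with $\sqrt n(P_n-Q)\to h$, its risk converges by (3) to the Gaussian risk at $h\in T_Q$. Compactness of the ball finishes the proof. ∎

## D Rank diffusion over all policies

*Proof of Proposition 4.2.* **The model.** States $(\omega,j,\tau)$ and actions $(a,i,\sigma)$ both range over $\{\pm1\}\times[d]\times\{\pm1\}$. The group flips $\tau$ and $\sigma$. The initial law and design are uniform. With $\mu=d/(d+1)$, action $(a,i,\sigma)$ leads from any state to $(\omega,j,\tau)$ with probability

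$$P_M=\frac{1+\mu a\omega}{4d}\,\big(1+d\,\sigma\tau M_{ij}\big),\qquad \operatorname{rank}M\le r,\quad\|M\|_{\rm F}\le\frac1{2d}.$$

As in RNE's lift, the rank constraint is placed on the free signal block $M$. The model is compact, semialgebraic, strictly positive and equivariant. At $M=0$ its tangent cone is $\{\operatorname{rank}M\le r\}$, and the Fisher norm is $\|M\|_{\rm F}$.

**The tasks.** Fix $\lambda\in[-1,1]^d$. Actions are taken at stages $1,\dots,d+1$.

- At stage 1 prescribe $(1,1,1)$. At one distinguished state also allow $(-1,1,1)$.
- At stage $i+1$, for $i\in[d]$, prescribe $(\omega,i,\omega)$ in state $(\omega,j,\tau)$.
- Charge $1/2$ for any other action.
- At stage $i+2$, for $i\in[d]$, add the reward $\frac12\mu^{d-i}\lambda_i\,\tau\mathbf 1\{j=i\}$.

At $M=0$, the added rewards have mean zero under every policy, so no value depends on $\lambda$. Every state has probability at least $(1-\mu)/(4d)$ at every stage. Hence exactly two policies $\pi^\pm$ have value zero, and all others lose at least $(1-\mu)/(8d)$.

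Under $P_M$, action $(a,i,\sigma)$ gives the next $\omega$ mean $\mu a$, and gives $\tau\mathbf 1\{j=i\}$ mean $\sigma M_{ii}$. At stage $i+1$, the means of $\omega$ under $\pi^+$ and $\pi^-$ therefore differ by $\mu^i/(2d)$. Summing the rewards gives

$$J^{\pi^+}(P_M)-J^{\pi^-}(P_M)=2\beta\,\langle\operatorname{diag}\lambda,M\rangle,\qquad\beta=\frac{\mu^d}{8d}.$$

Choose $\operatorname{diag}\lambda=r^{-1/2}\operatorname{diag}(I_r,0)$ for the first task and $d^{-1/2}I_d$ for the second.

**The risks.** Let $W$ be the maximum of $\beta|\langle\operatorname{diag}\lambda,M\rangle|$ over unit matrices of rank at most $r$. For the first task $W=\beta$. For the second, $W=\beta\sqrt{r/d}$, since $|\operatorname{tr}M|\le\sqrt r\,\|M\|_{\rm F}$ with equality at $\operatorname{diag}(I_r,0)$.

A fair coin gives $V\le RW$. If $M^\star$ attains $W$, the two-point problem $\pm tM^\star$ has Bayes risk $2tW\Phi(-t)$, so $V\ge c_RW$. Proposition 4.1(2) identifies $V$ with the limiting minimax risk in each task. Dividing the bounds gives the claim. ∎
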